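\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\Hd}{\mathsf{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
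\newcommand{\bz}{\mathbf{z}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\trel}{\tau_{\text{relay}}}
\newcommand{\tdev}{\tau_{\text{device}}}
\newcommand{\trnd}{\tau_{\text{round}}}

\begin{document}

\title{Cooperative Federated Learning With Outdated CSI: Two Slots per Parameter in Large Networks at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Over-the-air computation} lets an access point (AP) aggregate the model updates of $K$ devices in \emph{federated learning} (FL) with one time slot per parameter, provided that the devices know their channels perfectly. In this paper, we determine what cooperation achieves when the current channel estimates have a fixed error variance and the true channels become known to all nodes only after each slot. We consider fully connected single-antenna networks with Rayleigh fading that is independent across slots. We count the slots per parameter needed to keep the aggregation error at the noise level at high signal-to-noise ratio, for long model vectors and without charging for the acquisition of channel state information (CSI). With $N$ half-duplex relays, this latency is $(1+o(1))(2+\ln K/(N+1))$ as $K\to\infty$, uniformly in $N$. If the half-duplex devices can overhear one another, no relay is needed: $2+O(\sqrt{\ln K/K})$ slots deliver the aggregate to the AP and to every device. Conversely, serving the AP takes at least $2-1/K$ slots, even with full-duplex nodes and any number of relays. Serving the AP and all devices takes at least $2-2/K$ slots, even with perfect CSI. The lower bounds hold for arbitrary codes with independent Gaussian updates. Thus, for a complete learning round in a large network, cooperation makes outdated CSI asymptotically as good as perfect CSI.
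\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{raining} a model on data held by many wireless devices is limited mainly by communication. In each round of federated learning (FL) \cite{mcmahan}, a weighted sum of the local updates must be collected at an access point (AP) and returned to the devices. With orthogonal access, the collection time is proportional to the number of devices $K$. Over-the-air computation \cite{nazer,zhu} removes this dependence: the devices invert their channels and transmit together, so that the channel forms the sum in one slot per parameter.

Channel inversion is difficult for devices with weak links. To help them, Lin, Liu, and Zhang \cite{lin} brought cooperative communication \cite{sendonaris,laneman} to model aggregation. Their protocol uses half-duplex amplify-and-forward relays and spends two slots per parameter. They optimized its scaling factors under perfect channel state information (CSI) and gave a sufficient condition for one relay to be useful. They examined CSI errors by simulation, and proposed full-duplex relaying as a further direction. At high signal-to-noise ratio (SNR) and with perfect CSI, their experiments show that relaying only lengthens training, by a factor of nearly two.

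The situation is different when the CSI is imperfect. The misalignment left by channel inversion then grows with the transmit power, and no choice of scaling factors removes it. Multiple receive antennas can average it out \cite{amiri}. It is natural to ask whether separate single-antenna nodes can instead cancel it by cooperating over the same wireless channel, how many such nodes are needed, and whether full-duplex operation saves the second slot.

The available limits for computing sums over networks \cite{zhan,suh,dong} assume known channels. The closest work is that of Dong, Sun, and Jafar \cite{dong}, who counted the sums per slot that can be delivered with noise-limited error and solved the generic case of two transmitters and two receivers. Outdated CSI has been studied extensively for message delivery. Maddah-Ali and Tse \cite{mat} showed that it is useful in broadcast channels, and retrospective alignment \cite{maleki,kang,castanheira,abdoli} extends some of the gain to distributed transmitters and to relays. In those results, the achieved rate is a vanishing fraction of the perfect-CSI rate as the network grows.

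In this paper, we show that cooperative FL does not suffer such a loss. We adopt the CSI error model of \cite{lin} and let the true channels be revealed after each slot. We define the latency as the number of slots per parameter needed for noise-limited aggregation of long vectors at high SNR. Our contributions are as follows.
\begin{itemize}
\item We construct a two-phase linear scheme in which each cooperating node first recovers a different part of the aggregate and then forwards it. With $N$ half-duplex relays, its latency is $2+H_{K-1}/(N+1)$, where $H_n$ is the $n$-th harmonic number. With no relays, half-duplex devices that take turns listening deliver the aggregate to all nodes with latency $2+O(\sqrt{\ln K/K})$.

\item We prove asymptotically matching lower bounds for arbitrary codes with independent Gaussian updates. Without cooperation, the latency grows as $\ln K$. On the order of $\ln K$ relays are necessary and sufficient to keep it bounded. No form of cooperation brings it below $2-1/K$. In a large network, the second slot is therefore forced by the CSI error, and full-duplex relays cannot save it.

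\item We show that a complete round, at the end of which the AP and all devices know the aggregate, has latency at least $2-2/K$ even with perfect CSI. Hence the cost of outdated CSI for a complete round vanishes as $K\to\infty$.
\end{itemize}
These are information-theoretic limits. The SNR tends to infinity before $K$ does, the block lengths are very large, and, as in \cite{mat}, the cost of acquiring the outdated CSI is not counted.

Section II defines the model and the latencies. Section III presents the schemes, and Section IV gives the lower bounds. Section V evaluates the bounds, and Section VI concludes.

\emph{Notations}: Vectors and matrices are in boldface. We write $H_n=\sum_{i=1}^n 1/i$, and $\log$ has base two. Entropy, differential entropy, and mutual information are $\Hd(\cdot)$, $\hd(\cdot)$, and $I(\cdot\,;\cdot)$. The notation $\by^{t}$ collects $\by(1),\dots,\by(t)$, and a signal without a time index stands for the whole block. Conjugate transposition is $(\cdot)^H$, and $\mathcal{CN}$ is the circularly symmetric complex Gaussian law.

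\section{System Model and Problem Formulation}
\subsection{System Model}
The network consists of a set $\cK$ of $K\ge2$ devices, $N\ge0$ relays, and an AP, which has index $0$. Each node has one antenna. Device $k$ holds a normalized update $\bs_k\in\CC^d$, and the desired aggregate is
\begin{equation}
\bar\bs=\sum_{k\in\cK}\rho_k\bs_k,\qquad \rho_k>0,\quad\sum_{k\in\cK}\rho_k=1 .
\end{equation}
The entries of the updates are independent $\mathcal{CN}(0,1)$ variables. Our schemes use only that the entries have second moments at most one, so they also apply to correlated updates.

In slot $t=1,\dots,T$, a listening node $j$ receives
\begin{equation}
y_j(t)=\sum_{i\ne j}g_{j,i}(t)x_i(t)+z_j(t),
\end{equation}
where the noises $z_j(t)$ are independent $\mathcal{CN}(0,1)$ variables. Each node satisfies $\sum_t\E|x_i(t)|^2\le TP$. A half-duplex node cannot listen and transmit in the same slot. Updates, noises, and channels are mutually independent.

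\subsection{Outdated CSI}
The channel coefficients are
\begin{equation}\label{csi}
g_{j,i}(t)=\sqrt{\beta_{j,i}}\left(\sqrt\kappa\,\hat g_{j,i}(t)+\sqrt{1-\kappa}\,\tilde g_{j,i}(t)\right).
\end{equation}
The estimates $\hat g_{j,i}(t)$ and the errors $\tilde g_{j,i}(t)$ are all independent $\mathcal{CN}(0,1)$ variables. The path gains $\beta_{j,i}>0$ and the quality $\kappa\in[0,1]$ are arbitrary but do not depend on $P$. This is the joint law of channel and estimate used in \cite[Sec.~V-E]{lin}.

Before slot $t$, every node knows $\cC(t)$, which consists of the estimates of all slots, the errors of the earlier slots, and any common randomness. We write $\cC=\cC(T+1)$. The CSI is \emph{outdated} if $\kappa<1$ and \emph{perfect} if $\kappa=1$.

\subsection{Problem Formulation}
A code chooses each input $x_i(t)$ as an arbitrary function of $\cC(t)$, the earlier outputs of node $i$, and its update if it has one. After $T$ slots, each destination $j$ forms an estimate $\hat\bs_j$ of $\bar\bs$ from $\cC$, its outputs, and its update if it has one. The mean-square error (MSE) is the maximum of $\E\|\hat\bs_j-\bar\bs\|^2/d$ over the destinations.

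A latency $\tau$ is \emph{achievable} if, for every large $P$, there is a code with
\begin{equation}\label{ach}
T\le\tau d,\qquad \text{MSE}\le P^{-1+o(1)}\quad(P\to\infty).
\end{equation}
The dimension $d$ may depend on $P$. The reciprocal of the latency is a fading counterpart of the degrees of freedom in \cite{dong}. We study the infimum of the achievable latencies in three settings:
\begin{enumerate}
\item \emph{Relay cooperation}, $\trel$: the devices do not listen, and the AP is the only destination. This is the setting of \cite{lin}.
\item \emph{Device cooperation}, $\tdev$: the devices may also listen, and the AP is the only destination.
\item \emph{Complete round}, $\trnd$: the devices may listen, and the AP and all devices are destinations.
\end{enumerate}
Clearly $\tdev\le\trnd$. All upper bounds below use half-duplex nodes, and all lower bounds allow full-duplex nodes.

\section{Two-Phase Cooperative Model Aggregation}
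In this section, we prove the following theorem.

\begin{theorem}\label{thm:ach}
For every $\kappa\in[0,1]$, linear codes with half-duplex nodes give
\begin{equation}\label{ub_relay}
\trel\le2+\frac{H_{K-1}}{N+1}.
\end{equation}
Moreover, let $1\le q\le K/4$ be an integer and $Z=\lfloor K/(2q)\rfloor$. Without using any relay, such codes give
\begin{equation}\label{ub_dev}
\trnd\le1+\frac{Z}{Z-1}\left(1+\frac{1+H_{K-1}}{q}\right).
\end{equation}
In particular, $\trnd\le2+O(\sqrt{\ln K/K})$.
\end{theorem}

We first ignore the noise and the power constraint and construct schemes that recover $\bar\bs$ exactly with probability one. Section III-F restores both. The estimates $\hat g_{j,i}(t)$ are never used.

The construction draws on several known ideas. The monomial bases are those of Cadambe and Jafar \cite{cj}, used much as in the repair of storage codes \cite{repair}. A recursion over increasing orders appears in \cite{mat}. A single step of our recursion is close to the delayed-CSI schemes of \cite{kang,castanheira}. Computing different parts of a sum at different nodes and then exchanging them is standard in wired all-reduce \cite{patarasuk}.

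\subsection{Linear Jobs and Their Compression}
Fix $m\le K$ transmitters and a disjoint set of receivers. Let $\bg_j(t)\in\CC^{1\times m}$ be the channel to receiver $j$. A \emph{demand of order $e$} is a tuple $\bA=(\bA_j)_j$ with one $e\times m$ matrix for each receiver. These tuples form a finite-dimensional vector space $\mathcal A_e$.

A \emph{job} of order $e$ and size $n$ is a list $\bA(1),\dots,\bA(n)\in\mathcal A_e$. It acts on arbitrary data $\bw(1),\dots,\bw(n)\in\CC^m$, where transmitter $k$ holds the $k$-th entry of each vector. The job is complete when every receiver $j$ knows $\bA_j(t)\bw(t)$ for all $t$.

Let $c_e$ be the infimum of the numbers $c$ with the following property: for all large $n$, Lebesgue-almost every job of order $e$ and size $n$ can be completed almost surely by a linear scheme in at most $cn$ slots. Sending the entries one at a time shows that
\begin{equation}\label{tdma}
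c_e\le m .
\end{equation}
The next lemma delivers $p$ linear combinations of the results of an arbitrarily long job at about the cost of a job of size $p$.

\begin{lemma}\label{lem:compress}
Fix $e$ and $c>c_e$. For all large $p$, there is a vector $\bphi:\mathcal A_e\to\CC^p$ of distinct monomials with the following property. For any demands $\bA(1),\dots,\bA(n)$ known to all nodes, with $n$ arbitrary, at most $cp$ slots suffice for every receiver $j$ to learn
\begin{equation}\label{moments}
\sum_{t=1}^n\bphi(\bA(t))\big(\bA_j(t)\bw(t)\big)^T\in\CC^{p\times e}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\nu=\dim\mathcal A_e$, and let $\ell$ be the least integer with $\binom{\ell+\nu}{\nu}\ge p$. Take for $\bphi$ any $p$ distinct monomials of degree at most $\ell$. The polynomials of degree at most $\ell+1$ form a space of dimension $p'=\binom{\ell+1+\nu}{\nu}$. Since $p>\binom{\ell-1+\nu}{\nu}$, we have $p'/p\to1$.

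For large $p$, almost every list $\bB(1),\dots,\bB(p')\in\mathcal A_e$ has two properties. It is a job that can be completed in $cp$ slots, and it is a set of interpolation nodes for this polynomial space. Fix such a list, and let $\lambda_1,\dots,\lambda_{p'}$ be its Lagrange polynomials. Every polynomial $\psi$ of degree at most $\ell+1$ then satisfies
\begin{equation}\label{lagrange}
\psi(\bA)=\sum_{i=1}^{p'}\psi(\bB(i))\lambda_i(\bA).
\end{equation}
Each transmitter computes its own entry of
\begin{equation}
\bw'(i)=\sum_{t=1}^n\lambda_i(\bA(t))\bw(t),\qquad 1\le i\le p',
\end{equation}
and the nodes run the job $\bB(1),\dots,\bB(p')$ on these data. An entry of $\bphi(\bA)$ times an entry of $\bA_j$ has degree at most $\ell+1$. By \eqref{lagrange}, the matrix $\sum_i\bphi(\bB(i))(\bB_j(i)\bw'(i))^T$, which receiver $j$ now knows, equals \eqref{moments}.
\end{IEEEproof}

We shall also use that the values of $\bphi$ at $p$ points are linearly independent for almost every choice of the points. Indeed, the terms in the expansion of their determinant are distinct monomials, so the determinant is a nonzero polynomial.

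\subsection{Recursion on the Order}
\begin{proposition}\label{prop:rec}
For any number of receivers, $c_e\le1+\frac{e}{e+1}c_{e+1}$. Consequently,
\begin{equation}\label{c1}
c_1\le1+H_{m-1}\le1+H_{K-1}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Consider a job of order $e$ and size $(e+1)p$. Split its indices into batches $0,1,\dots,e$ of size $p$. Let $\ba_{j,i}(t)$ be row $i$ of $\bA_j(t)$, and set $\ba_{j,0}(t)=\mathbf 0$.

The transmitters first send each $\bw(t)$ in one slot, so that receiver $j$ obtains $y_j(t)=\bg_j(t)\bw(t)$. Once these channels are revealed, all nodes form the demands of order $e+1$ given by
\begin{equation}\label{aug}
\bA'_j(t)=\begin{bmatrix}\bA_j(t)\\ \bg_j(t)-\ba_{j,i}(t)\end{bmatrix},\qquad t\text{ in batch }i .
\end{equation}
Apply Lemma \ref{lem:compress} to these demands with $ep$ monomials, and write $\bphi_t=\bphi(\bA'(t))\in\CC^{ep}$. The map from the original demands and the channels to \eqref{aug} is linear and invertible. Hence, by Fubini's theorem, for almost every job any $ep$ of the vectors $\bphi_t$ are almost surely linearly independent.

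Receiver $j$ subtracts the last column of \eqref{moments} from $\sum_t\bphi_ty_j(t)$ and obtains
\begin{equation}
\sum_{i=1}^e\ \sum_{t\text{ in batch }i}\bphi_t\,\ba_{j,i}(t)\bw(t).
\end{equation}
This is an invertible system of $ep$ equations. It yields $\ba_{j,i}(t)\bw(t)$ for all $1\le i\le e$ and all $t$ in batch $i$. Next, column $i$ of \eqref{moments} is $\sum_t\bphi_t\,\ba_{j,i}(t)\bw(t)$, with the sum over all $e+1$ batches. The terms of batch $i$ are now known, and the remaining $ep$ terms again form an invertible system. This completes the job.

The scheme takes $(e+1)p+(c_{e+1}+o(1))ep$ slots. Other sizes are handled by appending at most $e$ dummy demands, since almost every job has a good extension by Fubini's theorem. This proves the recursion. Writing it as $c_e/e\le1/e+c_{e+1}/(e+1)$, summing over $1\le e<m$, and using \eqref{tdma} at $e=m$ gives \eqref{c1}.
\end{IEEEproof}

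\subsection{Scattering a Sum Over the Receivers}
The cost in \eqref{c1} is logarithmic in $K$. We now divide it among the receivers, by letting one job clear the misalignment from many different parts of the sum at once.

\begin{proposition}\label{prop:scatter}
Let $\bw(1),\dots,\bw(qp)$ be split into $q$ parts of size $p$. Assign to each receiver $j$ one part $\mathcal P_j$ and any fixed row $\ba_j\in\CC^{1\times m}$. Then every receiver $j$ can almost surely learn $\ba_j\bw(t)$ for all $t\in\mathcal P_j$ within a total of
\begin{equation}
\big(q+1+H_{K-1}+o(1)\big)\,p
\end{equation}
slots, as $p\to\infty$.
\end{proposition}
\begin{IEEEproof}
Send each $\bw(t)$ in one slot. Then form the demands of order one
\begin{equation}
\bA_j(t)=\begin{cases}\bg_j(t)-\ba_j,&t\in\mathcal P_j,\\ \bg_j(t),&\text{otherwise},\end{cases}
\end{equation}
and apply Lemma \ref{lem:compress} with $p$ monomials. By \eqref{c1}, this takes at most $(1+H_{K-1}+o(1))p$ further slots. Subtracting \eqref{moments} from $\sum_t\bphi(\bA(t))y_j(t)$ leaves
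\begin{equation}
\sum_{t\in\mathcal P_j}\bphi(\bA(t))\,\ba_j\bw(t).
\end{equation}
The demands have a joint density, so this $p\times p$ system is almost surely invertible.
\end{IEEEproof}

\subsection{Relay Cooperation}
Let $d=(N+1)p$, and let $\bw(t)$ collect the $t$-th entries of the $K$ updates. In the first phase, apply Proposition \ref{prop:scatter} with the AP and the relays as receivers. Each of them is assigned a different part and the row $(\rho_k)_{k\in\cK}$. In the second phase, the relays send their parts of $\bar\bs$ to the AP, one entry per slot. The number of slots per parameter tends to
\begin{equation}
\frac{(N+1)+1+H_{K-1}+N}{N+1}=2+\frac{H_{K-1}}{N+1}.
\end{equation}
As in \cite{lin}, the relays listen first and transmit afterwards, and no link between relays is used.

\subsection{Device Cooperation}
A half-duplex device cannot send its own update while it listens. We deal with this by a pipeline. Partition the devices into $Z\ge2$ groups, each with at least $2q$ members. Let $d=(Z-1)qp$, and split each weighted update $\rho_k\bs_k$ into blocks $1,\dots,Z-1$ of length $qp$.

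The first phase has epochs $b=1,\dots,Z$. In epoch $b$, group $b$ listens and all other devices transmit. The groups after $b$ use their block $b$ as data, and the groups before $b$ use their current block $b-1$. We apply Proposition \ref{prop:scatter} once, with $2q$ members of group $b$ as receivers.
\begin{enumerate}
\item The first $q$ receivers are assigned the $q$ parts and the row that sums over the groups after $b$. Each adds its result to the corresponding part of its own block $b$. They are idle if $b=Z$.
\item The other $q$ receivers are assigned the $q$ parts and the row that sums over the groups before $b$. They are idle if $b=1$.
\end{enumerate}
After epoch $b<Z$, the current blocks $b$ of groups $1,\dots,b$ add up to block $b$ of $\bar\bs$. This sum is exactly what the second set of receivers obtains in epoch $b+1$. Thus, after $Z$ epochs, each entry of $\bar\bs$ is known to some device.

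In the second phase, the entries are broadcast one per slot, while the AP and all other devices listen. The total number of slots is $Z(q+1+H_{K-1}+o(1))p+d$, which matches \eqref{ub_dev}. For large $K$, the choice $q=\lceil\sqrt{K\ln K}\rceil$ gives $2+O(\sqrt{\ln K/K})$.

\subsection{Noise and Power Constraints}
Fix one of the above schemes, with $d_0$ parameters and $T_0$ slots. Each symbol it sends is a linear function of the sender's update and earlier outputs, with coefficients determined by earlier channels. Run it on the noisy channel as follows. In slot $t$, all senders multiply their symbols by a common factor $\gamma_t\sqrt P$, and the receivers divide by this factor. By induction on $t$, we can choose $\gamma_t>0$ as a function of the earlier channels, and not of $P$, so that $\E[|x_i(t)|^2\mid\cC]\le P$ for all $P\ge1$.

By linearity, every estimate equals $\bar\bs$ plus noise. Its variance per entry, given the channels, is at most $\Xi/P$. Here $\Xi$ depends only on the channels of the run and is finite almost surely.

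To bound the MSE averaged over the fading, fix $0<\epsilon<1/2$ and choose $\Xi_0$ with $\Pr(\Xi>\Xi_0)\le\epsilon$. Take $n=\lceil\ln P/(2\epsilon^2)\rceil$ blocks of $d_0$ parameters and allow $\lceil n/(1-2\epsilon)\rceil$ runs. A block is repeated whenever its run has $\Xi>\Xi_0$. By Hoeffding's inequality, some block remains unfinished with probability at most $\exp(-2\epsilon^2n)\le1/P$, and the destinations then output zero. This event is independent of the updates, so
\begin{equation}
\text{MSE}\le(\Xi_0+1)/P .
\end{equation}
The number of slots per parameter tends to $T_0/((1-2\epsilon)d_0)$. Letting $\epsilon\to0$ and $p\to\infty$ completes the proof of Theorem \ref{thm:ach}.

\section{Performance Analysis for Arbitrary Codes}
In this section, we show that the schemes of Section III are asymptotically optimal.

\begin{theorem}\label{thm:conv}
Suppose $\kappa<1$, and let $L=\min\{K,N+1\}$. Then
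\begin{align}
\trel&\ge2+\frac{H_K-H_L-1}{L},\label{lb_relay}\\
\tdev&\ge2-\frac1K .\label{lb_dev}
\end{align}
Both bounds hold even if all nodes are full-duplex, the channels leaving the relays and the AP are known in advance, and all received signals are fed back without noise to the devices and relays after each slot.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:conv}.
\end{IEEEproof}

We explain the two effects behind these bounds. Since the current channel is uncertain, a slot tells the AP something new about the aggregate only to the extent that the AP could, given the aggregate, reconstruct every input of that slot. About $d$ slots must be of this kind. A single antenna can learn only a small fraction of a typical update, so the devices need about $d$ other slots to send out the rest of their data. This accounts for the constant $2$.

The same observation shows that the receivers must learn about $d$ symbols of individual updates. This remains true for every subset of the devices when the other updates are given. Summing over the subset sizes gives about $d\ln K$ symbols, which $N+1$ antennas have to collect.

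Theorem \ref{thm:conv} shows that outdated CSI roughly doubles the uplink time of a large network, even under full cooperation. However, the second phase in Section III-E also returns the aggregate to the devices. The next theorem shows that perfect CSI cannot do this appreciably faster.

\begin{theorem}\label{thm:round}
For every $\kappa\in[0,1]$, including perfect CSI, and for any number of relays and full-duplex nodes,
\begin{equation}
\trnd\ge2-\frac1{\lceil K/2\rceil}\ge2-\frac2K .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:round}.
\end{IEEEproof}

\begin{corollary}\label{cor}
As $K\to\infty$, uniformly in $N$, the weights, the path gains, and $\kappa$ in the stated range,
\begin{align}
\trel&=(1+o(1))\Big(2+\frac{\ln K}{N+1}\Big),&&\kappa<1,\\
\tdev&=2+O\big(\sqrt{\ln K/K}\big),&&\kappa<1,\\
\trnd&=2+O\big(\sqrt{\ln K/K}\big),&&\kappa\le1 .
\end{align}
These hold for both half-duplex and full-duplex nodes.
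\end{corollary}
\begin{IEEEproof}
The last two statements follow directly from the three theorems. If $N+1\ge K$, then \eqref{ub_relay}, \eqref{lb_relay}, and $2+\ln K/(N+1)$ all tend to $2$. Otherwise $L=N+1$, and both bounds are within $(H_L+1)/L$ of $2+\ln K/L$. The relative difference is at most $(H_L+1)/(2L+\ln K)$, which tends to zero uniformly in $L$.
\end{IEEEproof}

\begin{remark}
With outdated CSI, $\trel$ stays bounded exactly when $N+1=\Omega(\ln K)$, and it tends to $2$ exactly when $N/\ln K\to\infty$. For $N=0$, \eqref{lb_relay} reads $\trel\ge H_K$. Since $2+H_{K-1}/2<H_K$ for $K\ge30$, a single relay then gives a lower latency than every non-cooperative code, wherever it is placed.
\end{remark}

\section{Numerical Results}
Table \ref{tab} evaluates \eqref{ub_relay}, \eqref{ub_dev}, \eqref{lb_relay}, and \eqref{lb_dev}, rounded outward. The last row uses $q=12$, $55$, and $227$, respectively. It includes the return of the aggregate to the devices, whereas the other rows cover the uplink only. Even so, device cooperation is more than four times faster than any non-cooperative code at $K=10^4$.

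\begin{table}[t]
\caption{Slots per Parameter With Outdated CSI}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
&$K=10^2$&$K=10^3$&$K=10^4$\\ \hline
$\trel$, $N=0$&$\ge5.18$&$\ge7.48$&$\ge9.78$\\ \hline
$\trel$, $N=4$&2.38--3.04&2.84--3.50&3.30--3.96\\ \hline
$\trel$, $N=19$&2.02--2.26&2.14--2.38&2.25--2.49\\ \hline
$\trnd$, $N=0$&1.99--3.02&1.99--2.30&1.99--2.10\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
In this paper, we characterized the high-SNR latency of cooperative model aggregation with outdated CSI in large networks. Relays divide the logarithmic penalty of outdated CSI by $N+1$, and device cooperation removes it. Two slots per parameter remain necessary, even with full-duplex nodes. They also suffice asymptotically for a complete round, which perfect CSI cannot improve.

Several questions remain. Our bounds do not give the exact latency for general finite $K$ and $N$. The monomial construction needs very long blocks, and we do not know how much of the gain survives at moderate block lengths and SNRs. It would also be useful to account for the cost of distributing the CSI, and to treat estimation errors that decrease with the SNR.

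\appendices
\section{Auxiliary Results}\label{app:aux}
\subsection{An Enhanced Network}
Fix a code with MSE at most $D\in(0,1]$, let $P\ge4$, and put $R=d\log(1/D)$. Implied constants may depend on $K$, $N$, $\kappa$, the weights, and the path gains, but not on $P$, $D$, $d$, $T$, or the code. We write $a\lesssim b$ for
\begin{equation}
a\le b+O(T\log\log P+d).
\end{equation}
Under \eqref{ach} we may take $R=(1-o(1))d\log P$. Hence an inequality $\alpha R\lesssim T\log P$ implies $\tau\ge\alpha$.

Let $M$ be the number of nodes allowed to listen. Thus $M=N+1$ under relay cooperation, and $M=N+K+1$ otherwise. We give each of them its output in every slot, and we include in $\cC(1)$ all channels leaving the relays and the AP. We also give each listening device an artificial link from itself, distributed as in \eqref{csi}, which it can subtract after the slot. None of this hurts the code. The outputs are then
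\begin{equation}\label{enh}
\by(t)=\bG(t)\bx(t)+\br(t)+\bz(t)\in\CC^M,
\end{equation}
where $\bx(t)\in\CC^K$ holds the device inputs and $\br(t)$ is the contribution of the relays and the AP. Apart from the power constraints, we use only two properties of the encoders:
\begin{itemize}
\item $x_k(t)$ is a function of $(\bs_k,\by^{t-1},\cC(t))$;
\item $\br(t)$ is a function of $(\by^{t-1},\cC(t))$.
\end{itemize}
These also hold with the feedback allowed in Theorem \ref{thm:conv}.

For $\cB\subseteq\cK$, let $E_\cB=(\bs_{\cK\setminus\cB},\cC)$. Given all updates, $\cC$, and $\by^{t-1}$, only the noise in $\by(t)$ is random. Hence
\begin{equation}\label{Gamma}
\Gamma(\cB)\triangleq I(\bs_\cB;\by|E_\cB)=\hd(\by|E_\cB)-MT\log(\pi\mathrm e).
\end{equation}
By the Cauchy--Schwarz inequality, $\E[|y_j(t)|^2|\cC]$ is at most $(1+\sum_i|g_{j,i}(t)|^2)(1+\sum_i\E[|x_i(t)|^2|\cC])$. The Gaussian entropy bound and Jensen's inequality give
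\begin{equation}\label{power}
\hd(y_j|E_\cB)\le\hd(y_j|\cC)\le T\log P+O(T).
\end{equation}

Let $\bu=\bar\bs+\sqrt D\,\bm\xi$, where $\bm\xi\sim\mathcal{CN}(\mathbf 0,\mathbf I_d)$ is independent of everything else. Let $\cB$ be nonempty, and let $j\notin\cB$ be a destination, for instance the AP. Its estimate is a function of $(y_j,E_\cB)$, so $\hd(\bu|y_j,E_\cB)\le d\log(2\pi\mathrm eD)$. Also $\hd(\bu|E_\cB)\ge d\log(\pi\mathrm e\min_k\rho_k^2)$ and $\hd(\bu|\bs_\cK,\by,\cC)=d\log(\pi\mathrm eD)$. Therefore
\begin{equation}\label{decode}
I(\bu;y_j|E_\cB)\gtrsim R,\qquad I(\bu;\bs_\cK,\by|y_j,E_\cB)\le d .
\end{equation}
Together with \eqref{power}, this gives
\begin{equation}\label{resid}
\hd(y_j|\bu,E_\cB)\lesssim T\log P-R .
\end{equation}

\subsection{Scales}
We shall approximate $\bx(t)$ by various random vectors $\bx'(t)$. The associated \emph{scales} are the nonnegative integers
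\begin{equation}
J_t=\left\lceil\log\big(1+\|\bx(t)-\bx'(t)\|^2\big)\right\rceil,
\end{equation}
and we write $J=(J_1,\dots,J_T)$. In every case below, $\sum_t\E J_t=O(T\log P)$. The geometric law maximizes entropy for a given mean, so $\Hd(J_t)\le\log(\mathrm e(1+\E J_t))$. By concavity,
\begin{equation}\label{HJ}
\Hd(J)\lesssim0 .
\end{equation}

We also need an elementary bound. Let $\bv=\bv_1+\bv_2$ have at most $M$ entries. Suppose that $U$ determines $J_t$ and a subspace of dimension at most $a$ that contains $\bv_1$. If $\E[2^{-J_t}\|\bv_1\|^2]$ and $\E\|\bv_2\|^2$ are $O(1)$, then
\begin{equation}\label{scale}
\hd(\bv|U)\le a\,\E J_t+O(1).
\end{equation}
To see this, contract the subspace by $2^{-J_t/2}$ and leave its orthogonal complement unchanged. The entropy drops by at most $a\,\E J_t$, and the image of $\bv$ has bounded second moment.

\subsection{Three Lemmas}
The first lemma says that a low output entropy forces the inputs to be identifiable. It is the only place where the CSI error enters. It bounds the chance that two different inputs produce nearly the same output, an idea due to the aligned-images method of Davoodi and Jafar \cite{davoodi}.

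\begin{lemma}\label{lem:resample}
Let $\bv=\bG\bx+\br+\bz\in\CC^a$, where $\bz\sim\mathcal{CN}(\mathbf 0,\mathbf I_a)$ is independent of all other variables. Suppose that, given $F$, the matrix $\bG$ is independent of $(\bx,\br)$ and has independent complex Gaussian entries with arbitrary means and variances at least $\theta>0$. Given $(F,\bG,\bv)$, draw $(\bx',\br')$ as an independent copy of $(\bx,\br)$. Then
\begin{equation}
a\,\E\log\big(\pi(2+\theta\|\bx-\bx'\|^2)\big)\le\hd(\bv|F,\bG).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Condition on $F$. Let $\mu$ be the law of $(\bx,\br)$, let $f$ be the density of $\bz$, and let $p(\bv|\bG)$ be the density of $\bv$. Given $\bG$, the variables $(\bx,\br,\bx',\br',\bv)$ have density
\begin{equation}
\frac{f(\bv-\bG\bx-\br)\,f(\bv-\bG\bx'-\br')}{p(\bv|\bG)}
\end{equation}
with respect to $\mu\otimes\mu\otimes\mathrm d\bv$. The integral of the numerator over $\bv$ is the $\mathcal{CN}(\mathbf 0,2\mathbf I_a)$ density at $\bG(\bx-\bx')+\br-\br'$. Its average over $\bG$ is a value of a Gaussian density whose independent coordinates have variances at least $2+\theta\|\bx-\bx'\|^2$. This average is therefore at most $1/W$, where $W=(\pi(2+\theta\|\bx-\bx'\|^2))^a$. Hence $\E[W\,p(\bv|\bG)]\le1$. Jensen's inequality gives $\E\log W\le-\E\log p(\bv|\bG)$, and we average over $F$.
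\end{IEEEproof}

The second lemma is a dependence-balance argument in the sense of Hekstra and Willems \cite{hekstra}, which lets us handle devices that listen to each other. For nonempty $\cB$, define
\begin{equation}
\Phi_\cB(U)=I(\bs_\cB;U|E_\cB)-\sum_{k\in\cB}I(\bs_k;U|E_\cB).
\end{equation}

\begin{lemma}\label{lem:dep}
Let each $\bx'(t)$ be a function of $(\by,\bu,E_\cB,\omega)$, where $\omega$ is independent of everything else. Suppose that $\sum_t\E J_t=O(T\log P)$. Then
\begin{equation}
\Phi_\cB(\by)\lesssim M\sum_t\E J_t .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By the chain rule, appending $U'$ to $U$ changes $\Phi_\cB$ by
\begin{equation}\label{incr}
I(\bs_\cB;U'|U,E_\cB)-\sum_{k\in\cB}I(\bs_k;U'|U,E_\cB).
\end{equation}
This is at most its first term. It is nonpositive if $U'$ is a discrete function of $(\bs_k,U,E_\cB)$ for a single $k\in\cB$, because the first term then equals the $k$-th summand.

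For $k\in\cB$, let $Q_k(t)$ be $x_k(t)$ rounded to the square grid of spacing $2^{J_t/2}$, and let $Q(t)=(Q_k(t))_{k\in\cB}$. Reveal $J$ first. Then, for $t=1,\dots,T$, reveal the $Q_k(t)$ one by one, followed by $\by(t)$. Each $Q_k(t)$ is a function of $(\bs_k,J,\by^{t-1},\cC)$, so revealing it does not increase $\Phi_\cB$. Thus
\begin{align}
\Phi_\cB(J,Q,\by)\le{}&\Hd(J)+\sum_t\hd(\by(t)|J,Q^t,\by^{t-1},E_\cB)\nonumber\\
&-\hd(\by|J,\bs_\cK,\cC).
\end{align}
The last entropy is at least $MT\log(\pi\mathrm e)-\Hd(J)$. In the $t$-th summand, $\br(t)$ and the inputs outside $\cB$ are known. Up to a known shift, $\by(t)$ is therefore $\bz(t)$ plus $\bG(t)$ applied to a rounding error of squared norm at most $K2^{J_t}$. By \eqref{HJ} and \eqref{scale},
\begin{equation}\label{PhiQ}
\Phi_\cB(J,Q,\by)\lesssim M\sum_t\E J_t .
\end{equation}

It remains to remove $(J,Q)$. By \eqref{incr},
\begin{equation}
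\Phi_\cB(\by)\le\Phi_\cB(J,Q,\by)+K\,I(\bs_\cB;J,Q|\by,E_\cB).
\end{equation}
Given $J_t$ and $x'_k(t)$, the point $Q_k(t)$ has $O(1)$ possible values. Hence, by \eqref{decode},
\begin{align}
&I(\bs_\cB;J,Q|\by,E_\cB)\nonumber\\
&\quad\le I(\bs_\cB;\bu,\omega|\by,E_\cB)+\Hd(J,Q|\by,\bu,\omega,E_\cB)\nonumber\\
&\quad\le d+\Hd(J)+O(T)\lesssim0 .
\end{align}
Together with \eqref{PhiQ}, this proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:zf}
For any $\kappa\in[0,1]$, if $k\in\cB$ and $|\cB|\le M$, then $I(\bs_k;\by|E_\cB)\gtrsim R$.
\end{lemma}
\begin{IEEEproof}
Given $(\by,E_\cB)$, the vector $\br(t)$ and the inputs outside $\cB$ are known. Choose a set $\cJ$ of $|\cB|$ receivers and invert the square submatrix $\bG_{\cJ\cB}(t)$. This gives an estimate $\bx'(t)$ whose error has norm $\|\bG_{\cJ\cB}(t)^{-1}\bz_\cJ(t)\|$. The logarithm of the modulus of a Gaussian determinant is integrable, so Cramer's rule gives $\E J_t=O(1)$. By Lemma \ref{lem:dep}, $\Phi_\cB(\by)\lesssim0$.

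The chain rule and the independence of the updates give
\begin{equation}
\Gamma(\cB)\ge\Gamma(\{k\})+\sum_{i\in\cB\setminus\{k\}}I(\bs_i;\by|E_\cB),
\end{equation}
that is, $I(\bs_k;\by|E_\cB)\ge\Gamma(\{k\})-\Phi_\cB(\by)$. Finally, data processing and \eqref{decode} give $\Gamma(\{k\})\ge I(\bu;y_0|E_{\{k\}})\gtrsim R$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Let $L=\min\{K,M\}$ and $\theta=(1-\kappa)\min\beta_{j,i}>0$. We bound $\Gamma(\cK)$ from below and from above.

\emph{1) What the receivers must learn.} Fix a nonempty $\cB$. Apply Lemma \ref{lem:resample} to \eqref{enh} with $F=(\bu,\bs_{\cK\setminus\cB},\by^{t-1},\cC(t))$. Its hypothesis holds because the estimation errors and the noise of slot $t$ are independent of $(F,\bx(t),\br(t))$. The parts of $\cC$ not contained in $(F,\bG(t))$ are independent of $(F,\bG(t),\by(t))$, so
\begin{equation}
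\hd(\by(t)|F,\bG(t))=\hd(\by(t)|\by^{t-1},\bu,E_\cB).
\end{equation}
Generate the copies $\bx'(t)$ with independent randomness $\omega$. Summing over $t$ gives
\begin{equation}
M\sum_t\E J_t\le\hd(\by|\bu,E_\cB)+O(T),
\end{equation}
which is $O(T\log P)$ by \eqref{power}. Lemma \ref{lem:dep}, \eqref{Gamma}, and \eqref{decode} now yield
\begin{align}
\sum_{k\in\cB}I(\bs_k;\by|E_\cB)&=\Gamma(\cB)-\Phi_\cB(\by)\nonumber\\
&\gtrsim\hd(\by|E_\cB)-\hd(\by|\bu,E_\cB)\gtrsim R .\label{leak}
\end{align}

Let $\Gamma_b$ be the average of $\Gamma(\cB)$ over the sets of size $b$, with $\Gamma_0=0$. The chain rule gives $\Gamma(\cB)-\Gamma(\cB\setminus\{k\})=I(\bs_k;\by|E_\cB)$. Hence $\Gamma_b-\Gamma_{b-1}\gtrsim R$ for $b\le L$ by Lemma \ref{lem:zf}, and $\Gamma_b-\Gamma_{b-1}\gtrsim R/b$ for all $b$ by \eqref{leak}. Therefore
\begin{equation}\label{lower}
\Gamma(\cK)\gtrsim(L+H_K-H_L)R .
\end{equation}

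\emph{2) What the receivers can learn.} Now apply Lemma \ref{lem:resample} to the output of the AP alone, with $F=(\bu,y_0^{t-1},\cC(t))$. We obtain new estimates $\bx'(t)$, which are functions of $(y_0,\bu,\cC,\omega)$. By \eqref{resid}, their scales satisfy
\begin{equation}\label{JAP}
\sum_t\E J_t\le\hd(y_0|\bu,\cC)+O(T)\lesssim T\log P-R .
\end{equation}
Let $\by_*$, $\bG_*$, and $\bz_*$ refer to the other $M-1$ receivers. By \eqref{Gamma}--\eqref{decode} and \eqref{HJ},
\begin{align}
\Gamma(\cK)&\le\hd(y_0|\cC)+I(\bu;\by_*|y_0,\cC)+\hd(\by_*|y_0,\bu,\cC)\nonumber\\
&\lesssim T\log P+\sum_t\hd(\by_*(t)|U_t),\label{split}
\end{align}
where $U_t=(\by_*^{t-1},y_0,\bu,\cC,\omega,J)$.

Drop the index $t$, let $\bg_0$ be the row of $\bG$ at the AP, and put $\bm\Delta=\bx-\bx'$. The variable $U_t$ determines $\bx'$, $\br$, and hence $\bg_0\bm\Delta+z_0$. Let $\bm\Pi=\mathbf I_K-\bg_0^H\bg_0/\|\bg_0\|^2$. Up to a shift determined by $U_t$, the output $\by_*(t)$ equals $\bv_1+\bv_2$ with
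\begin{equation}
\bv_1=\bG_*\bm\Pi\bm\Delta,\qquad\bv_2=\bz_*-\frac{\bG_*\bg_0^H}{\|\bg_0\|^2}z_0 .
\end{equation}
The matrix $\bG_*\bm\Pi$ has rank at most $L-1$, and $\|\bm\Delta\|^2\le2^{J_t}$. Moreover, $\E\|\bv_2\|^2=O(1)$, since $\E\|\bg_0\|^{-2}<\infty$ for $K\ge2$. By \eqref{scale}, each summand in \eqref{split} is at most $(L-1)\E J_t+O(1)$. With \eqref{JAP},
\begin{equation}\label{upper}
\Gamma(\cK)\lesssim T\log P+(L-1)(T\log P-R).
\end{equation}

Combining \eqref{lower} and \eqref{upper} gives
\begin{equation}
(2L-1+H_K-H_L)R\lesssim LT\log P .
\end{equation}
For $M=N+1$, this is \eqref{lb_relay}. For $M=N+K+1$, we have $L=K$ and obtain \eqref{lb_dev}.

\section{Proof of Theorem \ref{thm:round}}\label{app:round}
The proof extends the two-receiver argument of \cite{suh,dong} to many receivers. Relays and feedback are handled by reconstructing the outputs slot by slot, as in \cite{cjrelay}.

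Let $b=\lceil K/2\rceil$, and choose a set $\cB$ of $b$ devices. Let $\cJ$ consist of the AP and $b-1$ devices outside $\cB$. By the independence of the updates and Lemma \ref{lem:zf},
\begin{equation}\label{roundlow}
\Gamma(\cB)\ge\sum_{k\in\cB}I(\bs_k;\by|E_\cB)\gtrsim bR .
\end{equation}

Let $\cJ^c$ denote the other receivers. Given $(\by^{t-1},\by_\cJ(t),E_\cB)$, the vector $\by_{\cJ^c}(t)$ is a known shift of
\begin{equation}
\bz_{\cJ^c}(t)-\bG_{\cJ^c\cB}(t)\bG_{\cJ\cB}(t)^{-1}\bz_\cJ(t).
\end{equation}
Given the channels, this vector is Gaussian, and its entropy has finite mean by the same determinant bound as in Lemma \ref{lem:zf}. The chain rule gives $\hd(\by_{\cJ^c}|\by_\cJ,E_\cB)\le O(T)$.

Every node in $\cJ$ is a destination outside $\cB$. Hence \eqref{Gamma}--\eqref{resid} yield
\begin{align}
\Gamma(\cB)&\lesssim\hd(\by_\cJ|E_\cB)\nonumber\\
&\le\hd(y_0|E_\cB)+I(\bu;\by|y_0,E_\cB)\nonumber\\
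&\qquad+\sum_{j\in\cJ\setminus\{0\}}\hd(y_j|\bu,E_\cB)\nonumber\\
&\lesssim T\log P+(b-1)(T\log P-R).
\end{align}
With \eqref{roundlow}, we obtain $(2b-1)R\lesssim bT\log P$, that is, $\trnd\ge2-1/b$.

\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{nazer} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, 2007.
\bibitem{zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 1, 2020.
\bibitem{lin} Z. Lin, H. Liu, and Y.-J. A. Zhang, ``Relay-assisted cooperative federated learning,'' arXiv:2107.09518, 2021.
\bibitem{sendonaris} A. Sendonaris, E. Erkip, and B. Aazhang, ``User cooperation diversity, Part I: System description,'' \emph{IEEE Trans. Commun.}, vol. 51, no. 11, 2003.
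\bibitem{laneman} J. N. Laneman, D. N. C. Tse, and G. W. Wornell, ``Cooperative diversity in wireless networks: Efficient protocols and outage behavior,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 12, 2004.
\bibitem{amiri} M. M. Amiri, T. M. Duman, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor, ``Blind federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 20, no. 8, 2021.
\bibitem{zhan} J. Zhan, S. Y. Park, M. Gastpar, and A. Sahai, ``Linear function computation in networks: Duality and constant gap results,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, no. 4, 2013.
\bibitem{suh} C. Suh, N. Goela, and M. Gastpar, ``Computation in multicast networks: Function alignment and converse theorems,'' arXiv:1209.3358, 2012.
\bibitem{dong} Y. Dong, H. Sun, and S. A. Jafar, ``Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers,'' arXiv:2606.06770, 2026.
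\bibitem{mat} M. A. Maddah-Ali and D. Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 7, 2012.
\bibitem{maleki} H. Maleki, S. A. Jafar, and S. Shamai, ``Retrospective interference alignment over interference networks,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 6, no. 3, 2012.
\bibitem{kang} M. G. Kang and W. Choi, ``Ergodic interference alignment with delayed feedback,'' arXiv:1303.3100, 2013.
\bibitem{castanheira} D. Castanheira, A. Silva, and A. Gameiro, ``Retrospective interference alignment: Degrees of freedom scaling with distributed transmitters,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 3, 2017.
\bibitem{abdoli} M. J. Abdoli and A. S. Avestimehr, ``Layered interference networks with delayed CSI: DoF scaling with distributed transmitters,'' arXiv:1302.4788, 2013.
\bibitem{cj} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 8, 2008.
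\bibitem{repair} V. R. Cadambe, S. A. Jafar, H. Maleki, K. Ramchandran, and C. Suh, ``Asymptotic interference alignment for optimal repair of MDS codes in distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 5, 2013.
\bibitem{patarasuk} P. Patarasuk and X. Yuan, ``Bandwidth optimal all-reduce algorithms for clusters of workstations,'' \emph{J. Parallel Distrib. Comput.}, vol. 69, no. 2, 2009.
\bibitem{davoodi} A. G. Davoodi and S. A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 10, 2016.
\bibitem{hekstra} A. P. Hekstra and F. M. J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, 1989.
\bibitem{cjrelay} V. R. Cadambe and S. A. Jafar, ``Degrees of freedom of wireless networks with relays, feedback, cooperation, and full duplex operation,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 5, 2009.
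\end{thebibliography}
\end{document}
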